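# Variational Inequalities and Fixed Points of Asymptotically Nonexpansive Mappings: The Exact Condition for Polynomial Deterministic Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a self-mapping of the unit ball of $\mathbb R^d$ with $\operatorname{Lip}(T^n)\le 1+\theta_n$, where $\theta_n$ is positive and decreases to $0$. We count the evaluations needed to find $x$ with $\|x-Tx\|\le\varepsilon$. A deterministic algorithm polynomial in $d$ and $\log(1/\varepsilon)$ exists if and only if $\theta_n\le\exp(-n^c)$ for some $c>0$ and all large $n$. The same criterion holds for finding a common solution, assumed to exist, with a Lipschitzian pseudomonotone variational inequality and a strict pseudocontraction. When $\theta_n\le n^{-a}$ for some $a>0$, $\varepsilon$ is small and $\log^2(1/\varepsilon)\le d\le1/\varepsilon$, we determine the deterministic fixed-point complexity up to constant factors in the exponent. For $\theta_n=n^{-a}$ it is $\exp\big(\Theta(\sqrt{\log d\,\log(1/\varepsilon)})\big)$, and randomized algorithms are not polynomial either.

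**Keywords:** asymptotically nonexpansive mapping; pseudomonotone variational inequality; strictly pseudocontractive mapping; cutting-plane method; oracle complexity

**MSC:** 47H09; 47H10; 47J20; 68Q25

## 1. Introduction

Throughout, $\mathbb B$ is the closed unit ball of the Euclidean space $\mathbb R^d$, and $P_C$ is the projection onto a closed convex set $C$. For $A:\mathbb R^d\to\mathbb R^d$, the set $\mathrm{VI}(C,A)$ consists of the points $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. Following Goebel and Kirk [2], a mapping $T:\mathbb B\to\mathbb B$ is asymptotically nonexpansive with sequence $\theta_n\to0$ if
$$\operatorname{Lip}(T^n)\le1+\theta_n,\qquad n\ge1. \tag{1}$$

Ceng, Petruşel, Wen and Yao [1] proposed subgradient extragradient methods for finding a point of
$$\Omega=\operatorname{Fix}(T)\cap\operatorname{Fix}(S)\cap\mathrm{VI}(C,A),$$
where $A$ is pseudomonotone and $S$ is a strict pseudocontraction. As in Schu's iteration [3], step $n$ applies the power $T^n$. Their convergence theorems assume a decay rate for $\theta_n$ and regularity of the iterates. This raises two questions. What does a solution cost? Can the high powers of $T$ be avoided?

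For summable $\theta_n$, bounds polynomial in $1/\varepsilon$ are known for a Mann-type iteration [4]. Nonexpansive mappings need only $O(d\log(1/\varepsilon))$ evaluations, by Huang, Khachiyan and Sikorski [5]. Polynomial bounds in $d$ and $\log(1/\varepsilon)$ are now known for all $\ell_p$ norms [6,7], with lower bounds in [8]. General Lipschitzian mappings need exponentially many evaluations [9]. The recent results for mildly expansive mappings [10,11] impose conditions on $T$ itself and do not use (1).

Let $Q(d,\varepsilon)$ be the deterministic evaluation complexity of the class (1), with $\theta_n$ positive and nonincreasing. We prove the following.

- $Q$ is polynomial in $d$ and $\log(1/\varepsilon)$ exactly when $\theta_n\le\exp(-n^c)$ for some $c>0$ and all large $n$. The same holds for the common solution problem (Theorem 3). Of the three generalizations combined in [1], only asymptotic nonexpansiveness destroys polynomial solvability.
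- If $\theta_n\le n^{-a}$, $\varepsilon$ is small and $\log^2(1/\varepsilon)\le d\le1/\varepsilon$, then $\log Q(d,\varepsilon)$ has the order of
$$\mu(d,\varepsilon)=\min_{m\ge d}\Big\{\log m+\frac{\log d\,\log(1/\varepsilon)}{\log(1/\theta_m)}\Big\} \tag{2}$$
(Theorem 2). An optimal method forms one power $T^m$ by direct iteration and applies nested cutting planes to it.
- For $\theta_n=n^{-a}$, randomized algorithms need $d^{\Omega(\log d)}$ evaluations at $\varepsilon=2^{-d}$ (Theorem 4). We do not determine the exact randomized complexity.

The main step is Theorem 1. It gives hard mappings whose iterates are exactly nonexpansive from some index on, and whose earlier Lipschitz constants are arbitrarily close to $1$.

Several ingredients are borrowed. The upper bound uses Kōmura's idea of comparing resolvents of difference quotients [12], a relative error test of Solodov–Svaiter type [13], and accuracy certificates [14]. The lower bound uses resisting oracles [15], chains of random directions [16], and recursive reuse of registers in the spirit of Bennett [17].

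## 2. Preliminaries

A mapping $A$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. A mapping $S$ is a $\zeta$-strict pseudocontraction, $0\le\zeta<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\zeta\|(I-S)x-(I-S)y\|^2.$$

An algorithm knows $d$, $\varepsilon$ and $\{\theta_n\}$, and evaluates $T$ exactly at adaptively chosen points of $\mathbb B$. All other computation is free. Then $Q(d,\varepsilon)$ is the least worst-case number of evaluations with which a deterministic algorithm finds $x\in\mathbb B$ with $\|x-Tx\|\le\varepsilon$.

In the common solution problem, $C\subset\mathbb B$, $A$ is $1$-Lipschitzian and pseudomonotone, $\zeta$ is fixed, and $\Omega\ne\emptyset$. The goal is a point $x\in\mathbb B$ with
$$\max\{\|x-Tx\|,\ \|x-Sx\|,\ \|x-P_C(x-\tfrac12Ax)\|\}\le\varepsilon. \tag{3}$$
Its complexity $Q^*(d,\varepsilon)$ counts evaluations of $T$, $S$, $A$ and $P_C$.

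We write $[t]=\min\{1,\max\{0,t\}\}$, and $\Pi$ for the projection onto a unit ball. The symbol $\Delta$ denotes the difference of a quantity at two points.

**Lemma 1** (cf. [14])**.** *Let $g:\mathbb B\to\mathbb R^d$ satisfy $\|g\|\le4$, and let $0<\gamma<1$. With $O(d\log(2/\gamma))$ evaluations of $g$ one finds points $y_i\in\mathbb B$ and convex weights $\lambda_i$ such that $\sum_i\lambda_i\langle g(y_i),y_i-w\rangle\le\gamma$ for all $w\in\mathbb B$.*

**Proof.** Starting from $\mathbb B$, query the centroid $y_i$ of the current body and keep the part where $\langle g(y_i),y_i-w\rangle\ge0$. If $g(y_i)=0$ we are done. Otherwise the volume shrinks by a factor of at most $1-1/e$ [18].

If some $w\in\mathbb B$ has $\langle g(y_i),y_i-w\rangle\ge\gamma$ for all $i$, then the ball $(1-\gamma/8)w+(\gamma/8)\mathbb B$ survives. This is impossible after $O(d\log(2/\gamma))$ cuts. The minimax theorem now gives the weights. □

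**Lemma 2.** *Let $W$ be a $1/(100q)$-Lipschitzian vector field, and let $W(p_k)\neq0$ for $k=1,\dots,q$. There are no points $x_0,\dots,x_q$ and indices $k_0,\dots,k_q$ such that, with $W_n=W(p_{k_n})$,*
$$\|x_n-p_{k_n}\|\le\tfrac18\|W_n\|\quad(n\le q),\qquad\|x_{n+1}-x_n+W_n\|\le\tfrac18\|W_n\|\quad(n<q).$$

**Proof.** These conditions give $\|W_{n+1}-W_n\|\le\|W_n\|/(50q)$, so $\|W_n-W_0\|\le\|W_0\|/10$. Each step therefore advances at least $\frac34\|W_0\|$ in the direction $-W_0$. Each ball has diameter less than $\frac13\|W_0\|$, so the $q+1$ indices are distinct, which is impossible. □

## 3. Main Results

Unless stated otherwise, $\{\theta_n\}$ is positive, nonincreasing and tends to $0$. For Algorithm 1 and Lemmas 3 and 4 we assume the following.

- $\varepsilon$ is smaller than a suitable absolute constant, $\nu=\log_2(4/\varepsilon)$, and $\varepsilon\le\theta\le\nu^{-20}$.
- $U:\mathbb B\to\mathbb B$ satisfies $\operatorname{Lip}(U^n)\le1+\theta$ for all $n$, and $F=I-U$.

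> **Algorithm 1: Nested cutting-plane algorithm.**
>
> **Initialization:** Put $M=\theta^{-1/9}$ and $N_j=M^{j-3}$. Let $J$ be least with $N_J\ge4/\varepsilon$. Compute $R_J(0)$, stopping as soon as an evaluated point has $\|Fz\|\le\varepsilon$.
>
> **Recursive steps:** For $x\in\mathbb B$, compute $R_j(x)\in\mathbb B$ as follows.
>
> Step 1. If $j\le2$, put $z=x-N_jFx$, evaluate $Fz$, and return $z$.
>
> Step 2. Otherwise apply Lemma 1, with $\gamma=N_{j-3}\varepsilon^2/2$, to $g(y)=F(R_{j-3}(y))+(y-x)/N_j$. Put $\bar y=\sum\lambda_iy_i$.
>
> Step 3. Return $R_{j-1}(\bar y+(x-\bar y)/M)$.

The bound on $U$ alone makes $F$ monotone up to an error $\theta\|x-y\|^2$. The bound on all iterates makes the error proportional to the residuals.

**Lemma 3.** *If $x,y\in\mathbb B$ and $s=\max\{\|Fx\|,\|Fy\|\}\ge\varepsilon$, then*
$$\langle Fx-Fy,x-y\rangle\ge-M^{-2}s\|x-y\|.$$

**Proof.** Extend $U$ to $\mathbb R^d$ as $U\Pi$. Let $\sigma$ be geometric on $\{1,2,\dots\}$ with mean $n$. Put $U_nz=\mathbb E\,U^\sigma z$ and $F_n=(I-U_n)/n$, so that $F_1=F$. Since $\operatorname{Lip}(U_n)^2\le1+3\theta$,
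$$2\langle\Delta F_n,\Delta z\rangle\ge n\|\Delta F_n\|^2-3\theta\|\Delta z\|^2/n. \tag{4}$$

Let $\sigma'$ be an independent copy of $\sigma$. Given $\sigma\ne\sigma'$, the variable $|\sigma-\sigma'|$ has the law of $\sigma$. Thus $\Phi=\mathbb E\|U^\sigma z-z\|^2$ satisfies
$$\Phi=n^2\|F_nz\|^2+\tfrac12\mathbb E\|U^\sigma z-U^{\sigma'}z\|^2\le n^2\|F_nz\|^2+\tfrac23\Phi,$$
and so $\Phi\le3n^2\|F_nz\|^2$.

We next compare the graphs of $F_n$ and $F_{2n}$. Fix any $x$, and put $v=F_nx$ and $\lambda=n/(6\theta)$. By (4), $I+\lambda F_{2n}$ is strongly monotone. Hence there is $z$ with $z-x=-\lambda g$, where $g=F_{2n}z-v$.

Let $Z$ equal $z$ or $U^\sigma z$, each with probability $1/2$, where $\sigma$ now has mean $2n$. Adding an independent geometric time of mean $n$ to the exponent defining $Z$ gives a geometric time of mean $2n$. Consequently
$$\mathbb EF_nZ=F_{2n}z,\qquad\mathbb E\|Z-z\|^2\le6n^2\|v+g\|^2.$$
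By (4) and Young's inequality,
$$2\langle F_nZ-v,z-x\rangle\ge-6\theta\|z-x\|^2/n-2\|Z-z\|^2/n.$$
Taking expectations gives $\|g\|^2\le72\theta\|v+g\|^2$. Therefore
$$\|F_{2n}z-v\|\le10\sqrt\theta\,\|v\|,\qquad\|z-x\|\le2n\|v\|/\sqrt\theta. \tag{5}$$

Now let $x,y$ be as in the lemma and put $\rho=\|x-y\|$. If $\theta^{3/4}\rho<s$, the assertion follows from (4) with $n=1$.

Otherwise choose a power of two $n$ with $ns\le\theta^{3/4}\rho<2ns$. Apply (5) $\log_2n\le\theta^{-1/4}$ times, starting from $x$ and from $y$. This gives points $x',y'$ within $O(\theta^{1/4}\rho)$ of $x,y$, whose values under $F_n$ are within $O(\theta^{1/4}s)$ of $Fx,Fy$. Then (4) for $x',y'$ yields $\langle Fx-Fy,x-y\rangle\ge-O(\theta^{1/4})s\rho$. This suffices because $M^{-2}=\theta^{2/9}$. □

**Lemma 4.** *Algorithm 1 finds $z\in\mathbb B$ with $\|Fz\|\le\varepsilon$ after $(d\nu)^{O(\nu/\log(1/\theta))}$ evaluations of $U$.*

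**Proof.** Suppose that every evaluated point has $\|Fz\|>\varepsilon$. Put $\delta_j=6(j+1)/\sqrt M$, so that $\delta_J\le1/4$. We show by induction that $z=R_j(x)$ satisfies
$$\|z+N_jFz-x\|\le\delta_jN_j\|Fz\|. \tag{6}$$
For $j\le2$ this follows from $\operatorname{Lip}(F)\le3$ and $N_j\le1/M$.

Let $j\ge3$, and write $N=N_j$, $N'=N/M$, $n=N/M^3$. By Brouwer's theorem there is $z^*\in\mathbb B$ with $z^*+Nb=x$, where $b=Fz^*$.

For $y\in\mathbb B$, put $z=R_{j-3}(y)$ and $v=Fz$. Then $g(y)=v-b+(y-z^*)/N$. The induction hypothesis and Lemma 3 give
$$\langle v-b,y-z\rangle\ge n\big(\tfrac34\|v\|^2-\tfrac54\|v\|\|b\|\big),$$
$$\langle v-b,z-z^*\rangle\ge-\frac{\|y-z^*\|^2}{2N}-\frac n4(\|v\|^2+\|b\|^2).$$
Hence $\langle g(y),y-z^*\rangle\ge\|y-z^*\|^2/(2N)-\frac32n\|b\|^2$. Lemma 1 now gives
$$\|\bar y-z^*\|\le2N'\max\{\|b\|,\varepsilon\}/\sqrt M.$$

Let $z$ be the point returned in Step 3. Put $v=Fz$, $s=\max\{\|v\|,\|b\|\}$ and $w=z-z^*+N'(v-b)$. Then
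$$\|w\|\le\delta_{j-1}N'\|v\|+2N's/\sqrt M.$$
Expanding $\|w\|^2$ and using Lemma 3, we obtain $N'\|v-b\|\le\|w\|+M^{-2}N's\le N's/2$. Thus $s\le2\|v\|$, and
$$\|z+Nv-x\|=\|w+(N-N')(v-b)\|\le M\|w\|+M^{-2}Ns\le\delta_jN\|v\|.$$

This proves (6). At $j=J$ it forces $\|Fz\|\le\varepsilon$, a contradiction. Each call makes $O(d\nu)$ recursive calls, and $J=O(\nu/\log(1/\theta))$. □

For the lower bounds we construct a strongly monotone field $G$ and a censored version $\hat G$. A block of $G$ is revealed only where the preceding blocks nearly vanish. Subscripts such as $\le j$ select blocks.

**Lemma 5.** *Let $B\ge3$ and $\ell\ge1$ be integers. There are a Euclidean space $V=V_1\oplus\dots\oplus V_\ell$ of dimension $O(B^4\ell^2)$, a number $100B^\ell\le L\le B^{O(\ell)}$, and random mappings $G,\hat G:V\to V$ with the following properties. Put $K=\{\xi:\max_i\|\xi_i\|\le B\}$.*

*(a) Both mappings are $L$-Lipschitzian, and $\langle\Delta G,\Delta\xi\rangle\ge2\|\Delta\xi\|^2$. The zero $v^*$ of $G$ lies in $K$, and $\hat Gv^*=0$.*

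*(b) $\hat G_i(\xi)=\sigma_i(\xi_i-\hat\Gamma_i(\xi))$, with constants $1\le\sigma_i\le L$ and $\hat\Gamma(\xi)\in K$. If $\|\xi\|\ge L$, then $\hat\Gamma(\xi)=0$ and $G\xi=\hat G\xi$.*

*(c) If $\|G\xi\|\ge4$, there is $j$ such that $\hat G_{\le j}=G_{\le j}$ and $\|G_{\le j}\|\ge1$ within distance $1/L$ of $\xi$. If $\|\xi\|>L$, one can take $j=\ell$.*

*(d) A deterministic algorithm making at most $B^\ell$ evaluations of $\hat G$ queries only points with $\|G\xi\|\ge4$, with probability at least $3/4$.*

**Proof.** Put $\kappa=1/(10B)$ and $V_i=(\mathbb R^{n_0})^B$, with components $\xi_{ik}$. To each nonempty word $w$ over $\{1,\dots,B\}$ of length at most $\ell$, attach an independent uniform label $e_w\in\{\pm n_0^{-1/2}\}^{n_0}$. Number the labels $1,\dots,N$ in postorder: the subtrees of the children come first, in increasing order, and then the parent. Thus $B^\ell\le N\le2B^\ell$.

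Given $\xi$, start with the empty word $w_\ell$ and $t_\ell=2[2-\|\xi\|/R]$, where $R$ is fixed below. For $i=\ell,\dots,1$, put $r_{i0}=1$ and
$$r_{ik}=\langle\Pi\xi_{ik},e_{w_ik}\rangle,\qquad\Gamma_{ik}=(1-\kappa)[t_i-1]\,[r_{i,k-1}-2\kappa]\,e_{w_ik},$$
$$s_i=\max_{1\le k\le B}k\,[r_{i,k-1}/\kappa-1].$$
Let $k_i$ be the integer nearest to $s_i$, with ties rounded down, and set
$$w_{i-1}=w_ik_i,\qquad t_{i-1}=2[t_i](1-2|s_i-k_i|).$$
With $\Lambda=40B^3$ and $\sigma_i=(3\Lambda/\kappa)^{2i}$, define
$$G_i=\sigma_i(\xi_i-\Gamma_i),\qquad\hat\Gamma_i=[4-\|G_{<i}\|]\,\Gamma_i.$$

Where $k_j$ jumps, $t_{j-1}$ and all $\Gamma_i$ with $i<j$ vanish. Changing one variable at a time therefore gives
$$\|\Delta\Gamma_i\|\le(1-\kappa)\|\Delta\xi_i\|+\sum_{j>i}\Lambda^{j-i}\|\Delta\xi_j\|+2^\ell B|\Delta t_\ell|. \tag{7}$$
Put $y_i=\sqrt{\sigma_i}\|\Delta\xi_i\|$. Apart from the last term of (7), $\langle\Delta G,\Delta\xi\rangle$ is at least
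$$\kappa\sum_i y_i^2-\sum_{i<j}(\kappa/3)^{j-i}y_iy_j\ge\frac\kappa2\sum_i y_i^2\ge4\|\Delta\xi\|^2.$$
Choose $R=B^{O(\ell)}$, $R\ge B\ell+4$, so that the last term costs at most $\|\Delta\xi\|^2$. Then choose $L\ge2R+1$ large enough. This gives (a) and (b). For (c), take $j=\ell$ if $\|\xi\|>L$, and otherwise the first $j$ with $\|G_{\le j}(\xi)\|\ge2$.

For (d), observe that $t_i=2$ and $\|\xi_i-\Gamma_i\|\le\kappa$ imply $r_{ik}\ge r_{i,k-1}-4\kappa$, and hence $r_{iB}\ge3/5$. So
$$t_i=2\ \text{ and }\ r_{iB}\le\kappa\quad\Longrightarrow\quad\|G_i\|\ge4. \tag{8}$$
Call $\xi$ *$p$-blind* if $\langle\Pi\xi_{ik},e\rangle\le\kappa$ for all $i,k$ and all labels $e$ numbered above $p$. An $(N-1)$-blind point has $\|G\xi\|\ge4$. This follows from (8) with $i=\ell$ when $\|\xi\|\le R$, and is immediate otherwise.

We claim that if two families of labels agree up to number $p+1$, and $\xi$ is $p$-blind for both, then they give the same $\hat G\xi$. Correlations at most $\kappa$ do not affect the formulas, so the words $w_i$ and the scalar coefficients in $\Gamma$ agree. Let $i$ be the lowest level at which a label $e_{w_ik}$ numbered at least $p+2$ has a nonzero coefficient. If there is none, the claim is clear. Otherwise $t_i>1$ and $r_{i,k-1}>2\kappa$, so blindness gives $s_i=k$.

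Suppose that $i=1$. The predecessor of this leaf is $w_j(k_j-1)$, where $j$ is least with $k_j>1$. It and its later siblings are numbered above $p$. Blindness gives $s_j\le k_j-1$, a contradiction.

Hence $i>1$ and $t_{i-1}=2$. The predecessor of $w_ik$ is $w_{i-1}B$, so (8) gives $\|G_{i-1}\|\ge4$. Thus $\hat\Gamma_{\ge i}=0$ for both families, and the lower blocks agree. The claim follows.

Consequently, on the event that query $t$ is $(t-1)$-blind for every $t\le p$, query $p+1$ equals a function of the first $p$ labels. By Hoeffding's inequality, the probability that this pattern fails within $N$ queries is at most $N^2B\ell\exp(-n_0\kappa^2/2)$. This is at most $1/4$ for a suitable $n_0=O(B^3\ell)$. □

**Theorem 1.** *There is an absolute integer $c_0$ with the following property. Let $B\ge3$ and $\ell\ge1$ be integers, and let*
$$d\ge c_0B^4\ell^2,\qquad m=B^{c_0\ell},\qquad0<\theta\le1/m.$$
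*For every deterministic algorithm making fewer than $q=\lfloor B^\ell/3\rfloor$ evaluations, there is $T:\mathbb B\to\mathbb B$ with*
$$\operatorname{Lip}(T^n)\le1+\theta\quad(n<m),\qquad\operatorname{Lip}(T^n)\le1\quad(n\ge m),$$
*on which its output has residual greater than $\theta^{36\ell}$. Moreover, $T^n$ converges uniformly to a constant.*

**Proof.** We answer the queries by a decoy mapping built from $\hat G$. We then build $T$ so that it agrees with the decoy at the queries, while each orbit soon follows a contraction built from $G$.

It suffices to work in $V\times V$, since further coordinates can be projected away. Write $X\lesssim Y$ if $X\le L^cY$ with an absolute constant $c$. Take $c_0\ge11$ so large that $m/2$ exceeds all the finitely many factors $L^c$ that occur. Put
$$\tau=\theta^3,\qquad\gamma_i=\tau^{3(\ell-i)+1},\qquad h=\tau\gamma_1^4>\theta^{36\ell}.$$
Let $D$ multiply $V_i$ by $\gamma_i$, and writ $\xi=D^{-1}x$. Lipschitz estimates need only be checked between a given point and all sufficiently close points.

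**Step 1. The decoy.** For $x,u\in V$ and $v\in K$, define
$$\hat Wx=hD^{-1}\hat G\xi,\qquad r(x)=\tau(\|\hat Wx\|+h),$$
$$E(x,v)=(x,r(x)v),\qquad E^-(x,u)=(x,P_K(u/r(x))),$$
$$\hat\Theta(x,v)=(x-\hat Wx,\ v-\tau\hat Gv).$$
By Lemma 5(b), $\hat\Theta$ maps $V\times K$ into itself. Also $E^-E=I$.

Run the algorithm on $E\hat\Theta E^-$, counting its output as a query. Each answer takes three evaluations of $\hat G$. By Lemma 5(d), we can fix the labels so that the images $(x^k,v^k)$, $k\le q$, of the queries under $E^-$ satisfy
$$\|G\xi^k\|\ge4,\qquad\|Gv^k\|\ge4.$$
By Lemma 5(c), every query has residual at least $\|\hat Wx^k\|\ge h$.

Put $\delta=1/(10qL)$. Join two of the points $\xi^k$ when their distance is at most $5\delta$, and call the connected components *clusters*. For a cluster $X$, let $j=j(X)$ be given by Lemma 5(c) at one of its points, and put
$$\mathcal N_X=\{x:\operatorname{dist}(\xi,X)<\delta\}.$$
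On $\mathcal N_X$ we have $\hat G_{\le j}=G_{\le j}$ and $\|\hat Wx\|\ge h/\gamma_j$. Call $X$ *active* if $j<\ell$. In that case $\|\xi\|\le2L$ on $\mathcal N_X$.

For $\|x\|\le2$, each displacement of $x$ below is $\lesssim h/\gamma_1^2$. It therefore changes $\xi$ by $\lesssim\tau$, which is far less than $\delta$.

**Step 2. A contraction that is stronger near the queries.** For active $X$, put
$$\varrho=\frac h{\tau\gamma_{j+1}^2}\le\tau^2,\qquad Y_X(\xi)=\frac\delta q\sum_{k:\,\xi^k\in X}\Pi\Big(\frac{(\xi-\xi^k)_{>j}}{2\varrho}\Big).$$
Then $\|Y_X\|\le\delta$ and $\varrho\|\Delta Y_X\|^2\le\langle\Delta Y_X,\Delta\xi\rangle$. With $\chi_X=[2-\operatorname{dist}(\xi,X)/\delta]$, define
$$Wx=hD^{-1}\Big(G+\sum_{X\text{ active}}\chi_XY_X\Big)(\xi),\qquad\Sigma=I-W.$$
The cutoffs $\chi_X$ have disjoint supports, and $\|Y_X\|\,|\Delta\chi_X|\le\|\Delta\xi\|$. Thus, locally,
$$\langle\Delta W,\Delta x\rangle\ge\mathcal D:=h\|\Delta\xi\|^2+h\chi_X\langle\Delta Y_X,\Delta\xi\rangle,\qquad\|\Delta W\|^2\lesssim\tau\mathcal D,$$
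where the second summand of $\mathcal D$ is absent away from the supports. It follows that $\operatorname{Lip}(W)\lesssim\tau$, so $\Sigma$ is bijective, and
$$\|\Delta\Sigma\|^2\le\|\Delta x\|^2-\mathcal D\le(1-h)\|\Delta x\|^2. \tag{9}$$

To each active cluster attach the number $\beta=\sqrt{h\varrho}$, the norm
$$|x|_*^2=h\|\xi\|^2+(h/\varrho)\|\xi_{>j}\|^2,$$
and its dual norm $|\cdot|^*$. The definitions give
$$|x|_*\le\sqrt{2\tau}\,\|x\|\le2\tau|x|^*.$$
They also give $|hD^{-1}g|^*\le\sqrt h\|g\|$ for all $g$, and $|hD^{-1}g|^*\le\beta\|g\|$ for $g\in V_{>j}$. Hence, on $\mathcal N_X$,
$$|\Delta W|^*+|\Delta\hat W|^*\lesssim|\Delta x|_*,\qquad|Wx-\hat Wx|^*\lesssim\beta,\qquad|Wx|_*\lesssim\tau\beta. \tag{10}$$
In the last estimate, the blocks $\le j$ contribute $\lesssim h^{3/2}/\gamma_1^2\le\tau\beta$.

Where $|x-x^k|_*<2\beta$, the $k$th summand of $Y_X$ is affine. There (9) gives
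$$\|\Delta\Sigma\|^2\le\|\Delta x\|^2-\frac\delta{2q}|\Delta x|_*^2. \tag{11}$$

**Step 3. A change of variables.** For $y=(x,v)\in V\times K$, put
$$\omega(y)=\max_k\big[\,1-|x-x^k|_*/\beta-8\|v-v^k\|/\tau\,\big].$$
The maximum is over queries in active clusters, each with its own norm and $\beta$, and is $0$ if there are none. Since $\|\hat Gv^k\|\ge1$, Lemma 2 for the field $\tau\hat G$ shows that $\omega$ vanishes at one of $y,\hat\Theta y,\dots,\hat\Theta^qy$. Therefore the recursion
$$\pi(y)=\omega(y)(w-x),\qquad w=\Sigma^{-1}\big(x-\hat Wx+\pi(\hat\Theta y)\big), \tag{12}$$
started from $\pi=0$, stabilizes after $q+1$ rounds at a continuous solution $\pi$.

We estimate each round on the support of $\omega$. We have
$$w-x=\pi(\hat\Theta y)+Ww-\hat Wx.$$
Inductively, $\operatorname{Lip}(W)\le1/2$ gives $\|w-x\|\lesssim h/\gamma_{j+1}$, so $w\in\mathcal N_X$. Put $\rho=|\Delta x|_*+(\beta/\tau)\|\Delta v\|$. Then $|\Delta\omega|\le8\rho/\beta$, and $\hat\Theta$ multiplies $\rho$ by at most $1+1/q$. From (10) and $|\cdot|_*\le2\tau|\cdot|^*$ we get
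$$|w-x|^*\le(1+1/q)|\pi(\hat\Theta y)|^*+L^c\beta,$$
$$|\Delta(w-x)|^*\le(1+1/q)|\Delta(\pi\circ\hat\Theta)|^*+L^c\rho.$$
Since $q\le L$, induction over the rounds yields $|\pi|^*\lesssim\beta$ and $|\Delta\pi|^*\lesssim\rho$.

On $\mathcal N_X$ we have $\beta/\tau=\tau^{3/2}h/\gamma_j\le r$. Consequently
$$|\Delta\pi|^*\lesssim|\Delta x|_*+\sqrt\tau\,r\|\Delta v\|, \tag{13}$$
$$\|\Delta\pi\|\lesssim\tau(\|\Delta x\|+r\|\Delta v\|),\qquad\|\pi\|\lesssim\tau^3h/\gamma_j. \tag{14}$$
So $Z(x,v)=x+\pi(x,v)$ is a bi-Lipschitz bijection in $x$ for each $v$. Moreover $\|v^k-v^*\|\ge4/L>\tau$, so $Z(x,v^*)=x$.

**Step 4. The mapping $T$.** Put
$$\omega_0(x)=\max_k\big[\,1-8\|x-x^k\|/\|\hat Wx^k\|\,\big],$$
now over all queries. Define $\Theta(x,v)=(x',v')$ by
$$v'=v^*+\omega_0(x)(v-\tau\hat Gv-v^*),\qquad Z(x',v')=\Sigma Z(x,v), \tag{15}$$
and let $T=E\Theta E^-$.

At a query in an active cluster, $\omega=\omega_0=1$, and (12) gives $\Theta=\hat\Theta$. Near the other clusters, $W=\hat W$ and $\pi=0$, with the same conclusion. Thus the algorithm runs on $T$ exactly as on the decoy, and its output has residual at least $h$.

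By (14) and (15), whenever $\|x-x^k\|\le\frac18\|\hat Wx^k\|$,
$$\|x'-x+\hat Wx^k\|\lesssim\tau\|\hat Wx^k\|. \tag{16}$$
By Lemma 2, $\omega_0$ vanishes at one of the first $q+1$ points of every $\Theta$-orbit. From the next step on, $v=v^*$. Hence, with $z=Z(E^-(x,u))$,
$$T^n(x,u)=\big(\Sigma^nz,\ r(\Sigma^nz)v^*\big),\qquad n>q. \tag{17}$$
By (9), $T^n$ converges uniformly on $\mathbb B$ to a constant.

To see that $T(\mathbb B)\subset\mathbb B$, note that there $\|x'-x\|\lesssim h/\gamma_1^2$ and $\|r(x')v'\|^2\le h/4$. This settles the case $\|x\|\le1/2$. If $\|x\|>1/2$, then $\|\xi\|>1/(2\tau)$. So $\pi$ and all $\chi_X$ vanish nearby, and Lemma 5(b) gives $\|x'\|^2\le(1-h)\|x\|^2\le\|x\|^2-h/4$.

**Step 5. The Lipschitz constants.** Measure differences in $V\times K$ by $(\|\Delta x\|^2+r^2\|\Delta v\|^2)^{1/2}$. Since $\operatorname{Lip}(r)\lesssim\tau h/\gamma_1^2$, both $E$ and $E^-$ expand by at most $1+L^c\tau$.

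On the support of $\omega_0$ we have $r|\Delta\omega_0|\le24\tau\|\Delta x\|$, and (16) gives $r(x')\le(1+L^c\tau)r(x)$. Off this support, $\Delta v'=0$. With (9) and (14), this bounds the expansion of $\Theta$ in the same way. Thus $\operatorname{Lip}(T)\le1+m\tau/2$, and for $n<m$,
$$\operatorname{Lip}(T^n)\le e^{m^2\tau/2}\le1+\theta.$$

Now let $n\ge m$. Since $\operatorname{Lip}(r)^2\|v^*\|^2\le h$, (9) shows that $z\mapsto(\Sigma z,r(\Sigma z)v^*)$ is nonexpansive. By (17), it remains to prove
$$\|\Delta(\Sigma^{m-1}z)\|^2\le\|\Delta x\|^2+\|\Delta u\|^2. \tag{18}$$
Off the support of $\omega$ we have $z=x$ locally, and (18) is clear.

On the support, $|x-x^k|_*\le\beta$ for some $k$, and $|z-x|_*\lesssim\tau\beta$. By (10), for all $t<m$,
$$|\Sigma^tz-x^k|_*<2\beta,\qquad|\Delta(\Sigma^tz)|_*\ge\tfrac12|\Delta z|_*.$$
Summing (11), we obtain
$$\|\Delta(\Sigma^{m-1}z)\|^2\le\|\Delta z\|^2-\frac{(m-1)\delta}{8q}|\Delta z|_*^2. \tag{19}$$

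On the other hand, $r\|\Delta v\|\lesssim\|\Delta u\|+|\Delta x|_*$ and $|\Delta x|_*\le|\Delta z|_*+2\tau|\Delta\pi|^*$. So (13) gives $|\Delta\pi|^*\lesssim|\Delta z|_*+\|\Delta u\|$. By Young's inequality,
$$\|\Delta z\|^2\le\|\Delta x\|^2+2|\Delta z|_*|\Delta\pi|^*\le\|\Delta x\|^2+\|\Delta u\|^2+L^c|\Delta z|_*^2.$$
By the choice of $m$, the negative term in (19) absorbs the last term. This proves (18). □

**Theorem 2.** *Suppose that $\theta_n\le n^{-a}$ for some $a>0$ and all $n$. There are $c_1,c_2,\varepsilon_0>0$, depending only on $a$, such that*
$$c_1\mu(d,\varepsilon)\le\log Q(d,\varepsilon)\le c_2\mu(d,\varepsilon)$$
*whenever $\varepsilon\le\varepsilon_0$ and $\log^2(1/\varepsilon)\le d\le1/\varepsilon$. Here $\mu$ is given by (2).*

**Proof. Step 1. The upper bound.** Put $n_1=\lceil(100/\varepsilon^2)^{1/a}\rceil$ and $\varepsilon_1=\varepsilon^2/(100(n_1+1))$. Let $m$ be the $\lceil20/a\rceil$th power of a minimizer in (2), so that $\theta_m\le d^{-20}$.

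Apply Lemma 4 to $U=T^m$, with accuracy $\varepsilon_1$ and $\theta=\max\{\theta_m,\varepsilon_1\}$. With $e^{O(\mu)}$ evaluations of $T$, it finds $z$ such that $\|z-T^mz\|\le\varepsilon_1$.

Put $z_i=T^iz$. Let $\bar z$ and $\mathcal V\le1$ be the mean and variance of $z_0,\dots,z_{m-1}$. All iterates of $T$ are $2$-Lipschitzian, so for $i<m$ the point $z_{i+n}$ is within $2n\varepsilon_1$ of $z_{(i+n)\bmod m}$. Therefore
$$\|T^n\bar z-\bar z\|^2+\mathcal V\le\frac1m\sum_{i<m}\|T^n\bar z-z_{i+n}\|^2+8n\varepsilon_1\le(1+3\theta_n)\mathcal V+8n\varepsilon_1.$$
For $n=n_1$ and $n=n_1+1$ this gives $\|T^n\bar z-\bar z\|\le\varepsilon/3$. Hence $\|T\bar z-\bar z\|\le\varepsilon$.

**Step 2. The lower bound.** Taking $\log m\approx\sqrt{\log d\,\log(1/\varepsilon)}$ in (2) gives $\mu=O(\sqrt{\log d\,\log(1/\varepsilon)})$. Let $c=c(a)$ be small, and put
$$\ell=\lfloor c\mu/\log d\rfloor,\qquad B=\lfloor d^{1/10}\rfloor.$$
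Then $\ell^2\le\sqrt d$, so $c_0B^4\ell^2\le d$.

If $\ell\ge1$, then $m=B^{c_0\ell}$ satisfies $m\ge d$ and $\log m\le\mu/2$. By (2), $\ell\log(1/\theta_m)\le2c\log(1/\varepsilon)$. So
$$\theta=\min\{\theta_m,1/m\}\ge\theta_m^{1+1/a}$$
satisfies $\theta^{36\ell}\ge\varepsilon$. The mappings of Theorem 1 satisfy (1), and hence $Q\ge\lfloor B^\ell/3\rfloor\ge e^{c_1\mu}$.

If $\ell=0$, then $\mu=O(\log d)$. Use Lemma 5 with one level, where $G=\hat G$, and with $B$ a small fixed power of $d$. The mapping $I-L^{-2}G$ is a nonexpansive self-mapping of the ball $K$. After rescaling $K$ to radius $1$, Lemma 5(d) leaves a residual of at least $L^{-3}>1/d\ge\varepsilon$ after $B-1$ evaluations. Thus $Q\ge B\ge e^{c_1\mu}$. □

We now return to the problem of [1].

**Theorem 3.** *For every positive nonincreasing sequence $\theta_n\to0$, the following are equivalent.*

*(i) $Q^*(d,\varepsilon)$ is bounded by a polynomial in $d$ and $\log(1/\varepsilon)$.*

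*(ii) $Q(d,\varepsilon)$ is bounded by such a polynomial.*

*(iii) There is $c>0$ with $\theta_n\le\exp(-n^c)$ for all large $n$.*

**Proof.** For (i)⇒(ii), take $A=0$, $S=I$ and $C=\mathbb B$.

For (ii)⇒(iii), suppose that (iii) fails and fix $\ell$. There are arbitrarily large $n$ with $\log(1/\theta_n)\le n^{1/(2c_0\ell)}$. Apply Theorem 1 with
$$B=\lfloor n^{1/(c_0\ell)}\rfloor,\qquad\theta=e^{-B}.$$
For large $n$ we have $m\le n$ and $\theta\le\min\{\theta_n,1/m\}$, so its mappings satisfy (1). Therefore
$$Q(c_0B^4\ell^2,\ e^{-36\ell B})\ge\lfloor B^\ell/3\rfloor$$
for arbitrarily large $B$. Since $\ell$ is arbitrary, (ii) fails.

For (iii)⇒(i), put $\varepsilon'=\varepsilon/(2+\theta_1)$. Choose $m$, polynomial in $\log(1/\varepsilon)$, with $\theta_m\le\varepsilon'^2/24$. Fix $p\in\Omega$. If $x\in\mathbb B$ violates (3), then $O(m)$ evaluations produce a vector $g$ with $\langle g,x-p\rangle\ge c'\varepsilon\|g\|>0$, where $c'$ depends only on $\zeta$ and $\theta_1$. There are three cases.

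- If $\|x-Sx\|>\varepsilon$, take $g=x-Sx$. Then $\langle g,x-p\rangle\ge\frac{1-\zeta}2\|g\|^2$.
- If $y=P_C(x-\frac12Ax)$ has $\|x-y\|>\varepsilon$, take $g=x-y-\frac12(Ax-Ay)$, as in [19]. Pseudomonotonicity gives $\langle g,y-p\rangle\ge\frac12\langle Ay,y-p\rangle\ge0$. Hence $\langle g,x-p\rangle\ge\frac12\|x-y\|^2$, while $\|g\|\le\frac32\|x-y\|$.
- If $\|x-Tx\|>\varepsilon$, then $g=x-T^nx$ has norm at least $\varepsilon'$ for $n=m$ or $n=m+1$. For this $n$, $\langle g,x-p\rangle\ge\frac12\|g\|^2-6\theta_m\ge\frac14\|g\|^2$.

Run Lemma 1 on $g/\|g\|$ with $\gamma=c'\varepsilon/2$. Its conclusion would fail at $w=p$, so one of its $O(d\log(2/\gamma))$ queries satisfies (3). □

Theorem 1 adapts $T$ to the queries of a deterministic algorithm. The next construction does not, and so it also applies to randomized algorithms.

**Theorem 4.** *Let $\theta_n=n^{-a}$ with $a>0$. There is $c=c(a)>0$ such that, for large $d$, every randomized algorithm that attains residual $2^{-d}$ with probability at least $1/2$ on each mapping (1) makes at least $d^{c\log d}$ evaluations in the worst case.*

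**Proof.** Use Lemma 5 with $B=\lfloor d^{1/5}\rfloor$ and $\ell=\lfloor c'\log d\rfloor$. Let $\lambda_1$ be a sufficiently large fixed negative power of $L$, and define
$$n_i=\lceil2L/\lambda_i\rceil,\qquad m_{i+1}=\lceil L^4n_i\rceil,\qquad\lambda_{i+1}=m_{i+1}^{-2-a}.$$
Put $h=\lambda_\ell/L^2$, and let $D$ multiply $V_i$ by $\sqrt{h/\lambda_i}$. For small $c'=c'(a)$ we have $h>2^{-d}$.

On $DK\subset\mathbb B$, define $T$ in the coordinates $\xi=D^{-1}x$ by
$$\xi_i\mapsto\xi_i-\lambda_i\hat G_i(\xi).$$
This set is invariant, and we extend $T$ by composing with $P_{DK}$. By Lemma 5(c) and (d), fewer than $B^\ell$ evaluations leave a residual of at least $h$ with probability at least $3/4$. It remains to verify (1) on $DK$.

We first claim that $\|G_i\|\le1/\ell$ along every orbit from time $n_i$ on. By induction, $\hat G_i=G_i$ from time $n_{i-1}$ on, and always when $i=1$. From then on, (7) shows that each step replaces $\|G_i\|$ by at most
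$$(1-\lambda_i)\|G_i\|+L^{O(1)}\lambda_{i+1},$$
where the last term is absent for $i=\ell$. Since $\lambda_{i+1}\le\lambda_i^2$ and at least $L/\lambda_i$ such steps precede time $n_i$, the claim follows.

Let $\Delta^t$ be the difference of two orbits in the coordinates $\xi$ at time $t$. Lemma 5(a) and Young's inequality give
$$\|D\Delta^{t+1}\|^2\le\|D\Delta^t\|^2-h\|\Delta^t\|^2+2L^2h\sum_{i\ge2:\ t<n_{i-1}}\|\Delta_i^t\|^2. \tag{20}$$

Fix $n$ and put $\mathcal D=\sum_{t<n}\|\Delta^t\|^2$. For $t,t'<\min\{n,m_i\}$, the Cauchy–Schwarz inequality gives
$$\|\Delta_i^t-\Delta_i^{t'}\|^2\le L^2\lambda_i^2m_i\mathcal D\le\mathcal D/m_i.$$
For such $t$, it follows that $\|\Delta_i^t\|^2\le4\mathcal D/m_i$ if $n\ge m_i$, and $\|\Delta_i^t\|^2\le2\|\Delta_i^0\|^2+2\mathcal D/m_i$ otherwise.

Sum (20) over $t<n$. The term $-h\mathcal D$ absorbs the other multiples of $\mathcal D$, leaving
$$\|D\Delta^n\|^2\le\|D\Delta^0\|^2+\sum_{i:\ m_i>n}4L^2n_{i-1}\lambda_i\|(D\Delta^0)_i\|^2\le(1+n^{-a})\|D\Delta^0\|^2.$$
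This proves (1). □

We finish with three illustrating examples.

The sequence $\theta_n=(4/5)^n$, used in the example of [1], gives a polynomially solvable class by Theorem 3.

The sequence $\theta_n=n^{-2}$ is summable, and it satisfies the condition $\theta_n/\alpha_n\to0$ of [1] with $\alpha_n=1/(n+1)$. In the range of Theorem 2, however,
$$Q(d,\varepsilon)=\exp\Big(\Theta\big(\sqrt{\log d\,\log(1/\varepsilon)}\big)\Big).$$
For $d=\lceil\log^2(1/\varepsilon)\rceil$, this grows faster than every polynomial in $d$ and more slowly than every positive power of $1/\varepsilon$.

Finally, $\theta_n=\exp(-\log^2n)$ decays faster than every power of $n$. In the same range, $\log Q$ has the order $\log d+(\log d\,\log(1/\varepsilon))^{1/3}$, so this class is still not deterministically polynomial.
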